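# A DICHOTOMY FOR INVERSE REINFORCEMENT LEARNING UNDER STATE ADVERSARIAL PERTURBATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An agent whose sensors may be attacked has to plan for the worst case, and an observer of such an agent would like to recover its reward. In ordinary Markov decision processes, Inverse Reinforcement Learning (IRL) reduces to a small number of planning problems. We determine when this reduction survives in State-Adversarial Markov Decision Processes (SA-MDPs). With $q$ actions, the answer is given by a Helly condition: any $q$ states connected through overlapping perturbation sets must share an observation. If the condition holds, the feasible reward set is convex, and $O(\varepsilon^{-2}\log k)$ planner calls find a reward over $k$ features that explains the expert to accuracy $\varepsilon$. For every perturbation model that violates it, including one-cell shifts on a grid, every closed semialgebraic set of normalized rewards is the feasible set of some expert. Planning, reward recovery and imitation are then complete for the first, second and third levels of the real polynomial hierarchy. We also give an algorithm for all SA-MDPs that makes $k^{O(\log q/((1-\gamma)\varepsilon^2))}$ planner calls. Under the Exponential Time Hypothesis, its exponent is essentially optimal for every violating model, even when planning is free.

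## 1 INTRODUCTION

Robots and vehicles act on sensor readings that an attacker may be able to alter. The SA-MDP of Zhang et al. (2020) models this by letting an adversary replace each state with an observation from a prescribed set. A cautious expert maximizes its worst-case return from the initial state distribution. The paper that motivates ours (Anonymous, n.d.) calls this criterion Resilient State Optimality (RSO) and poses the IRL problem for such experts.

Its algorithm, SAMM-IRL, follows the scheme of Abbeel & Ng (2004): propose reward weights, call a planner, and update the weights. The analysis concerns feature matching against a single adversary, frozen after training with the expert. It does not show that the expert is RSO-optimal for the returned reward, or that the returned policy withstands an adversary that responds to it. This leaves open whether IRL reduces to planning at all in SA-MDPs.

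We answer this question for every finite perturbation model and every number of actions. The results are summarized in Table 1. Unless the polynomial hierarchy collapses, reward recovery reduces efficiently to planning if and only if the Helly condition holds. The obstruction persists when the observer knows the expert's entire policy, the attack and the dynamics, and every state is visited.

Table 1: The dichotomy for a fixed perturbation model and a fixed number of actions.

| | Helly condition holds | Helly condition fails |
|---|---|---|
| Feasible reward sets | convex | exactly the closed semialgebraic sets |
| Exact planning | in $\exists\mathbb R$ | $\exists\mathbb R$-complete |
| Exact reward recovery | in $\forall\mathbb R$ | $\exists\forall\mathbb R$-complete |
| Reward recovery to accuracy $\varepsilon$ | $O(\varepsilon^{-2}\log k)$ planner calls | $k^{O(1/((1-\gamma)\varepsilon^2))}$ calls; exponent essentially optimal under ETH |

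## 2 RELATED WORK

In an MDP, the rewards that make an expert optimal form a polyhedron (Ng & Russell, 2000), and apprenticeship learning needs only polynomially many planner calls (Abbeel & Ng, 2004; Syed & Schapire, 2007). Later work studies the estimation of this feasible set (Metelli et al., 2023) and argues that IRL is statistically not much harder than RL (Zhao et al., 2024). Inverse problems for games also have efficient convex formulations when a full equilibrium is observed (Kuleshov & Schrijvers, 2015; Goktas et al., 2024). An RSO expert differs in that each alternative policy may be defeated by a different attack. Known barriers in multi-agent imitation come from states that the demonstrations miss (Tang et al., 2024; Freihaut et al., 2025). Our exact results on reward recovery need no missing states.

The forward problem is better understood. Han et al. (2022) proved that optimal policies exist for the worst-case expected value criterion. McMahan et al. (2024) showed that defense against observation attacks is NP-hard, and Kaplowitz et al. (2026) compute equilibria for policies with memory. Stationary control of POMDPs is NP-hard (Vlassis et al., 2012), and the closely related problem for parametric Markov chains is $\exists\mathbb R$-complete (Junges et al., 2021). Higher levels of the real hierarchy appear in work on policy portfolios for robust MDPs (Engelen et al., 2026).

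We borrow several ideas. Representing a monomial by a chain of states is due to Chonev (2019). Our universality theorem is in the spirit of those for Nash equilibria (Datta, 2003; Vigeral & Viossat, 2016). Algorithm 1 adapts Syed & Schapire (2007). Theorem 4 combines sparse sampling (Althöfer, 1994; Lipton et al., 2003) with trajectory trees (Kearns et al., 1999). To our knowledge, the Helly criterion and the results on the inverse problem are new.

## 3 BACKGROUND

We first recall SA-MDPs, then define the inverse problems, and finally state the complexity results that we use.

### 3.1 STATE-ADVERSARIAL MDPS

An SA-MDP without reward is a tuple $(\mathcal S,\mathcal A,B,P,P_0,\gamma)$. The state space is finite, $\mathcal A=\{1,\dots,q\}$ with $q\ge2$, and $\gamma\in(0,1)$. Each state has a nonempty perturbation set $B(s)\subseteq\mathcal S$. An adversary picks $\nu(s)\in B(s)$, and a policy draws its action from $\pi(\cdot\mid\nu(s))$. Policies are stationary except in Corollary 1.

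Rewards are $R^{\mathbf w}(s)=\langle\mathbf w,\phi(s)\rangle$, where $\phi:\mathcal S\to[0,1]^k$ and $\mathbf w$ lies in the probability simplex $\Delta_k$. This normalization, used by Syed & Schapire (2007), excludes $\mathbf w=0$. Define

$$\mu_{\pi\circ\nu}=(1-\gamma)\,\mathbb E\sum_{t\ge0}\gamma^t\phi(S_t),\qquad J_{\mathbf w}(\pi)=\min_\nu\langle\mathbf w,\mu_{\pi\circ\nu}\rangle,\qquad J^*_{\mathbf w}=\max_\pi J_{\mathbf w}(\pi).$$

For fixed $\pi$ the adversary faces an MDP (Zhang et al., 2020), so randomization and memory do not help it. Moreover $J_{\mathbf w}(\pi)=\sum_sP_0(s)V(s)$, where $V$ is the unique solution of

$$V(s)=(1-\gamma)R^{\mathbf w}(s)+\gamma\min_{o\in B(s)}\sum_{a,s'}\pi(a\mid o)P(s'\mid s,a)V(s').\tag{1}$$

The maximum $J^*_{\mathbf w}$ is attained, because $J_{\mathbf w}$ is a minimum of finitely many continuous functions of $\pi$. A maximizer is *RSO-optimal*. A *planner* is an oracle that returns one for a given $\mathbf w\in\Delta_k$.

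**Definition 1** (Sensor). *A sensor is a finite set $Z$ with nonempty sets $B_0(z)\subseteq Z$ for $z\in Z$. An SA-MDP is over this sensor if $\mathcal S=Z\times Y$ for a finite set of labels $Y$, and $B(z,y)=B_0(z)\times\{y\}$. Each set $Z\times\{y\}$ is a block.*

Every SA-MDP is over some sensor, so our positive results lose no generality. In the negative results the sensor is fixed and only the unperturbed label set grows.

### 3.2 THE INVERSE PROBLEMS

For an expert $\pi_E$, the *optimality gap* and the *feasible reward set* are

$$G(\mathbf w)=J^*_{\mathbf w}-J_{\mathbf w}(\pi_E),\qquad\mathcal F=\{\mathbf w\in\Delta_k:G(\mathbf w)=0\}.$$

We study three decision problems with rational input.

- **PLAN.** Given $\mathbf w$ and a threshold, decide whether $J^*_{\mathbf w}$ exceeds the threshold.
- **REWARD.** Given $\pi_E$, decide whether $\mathcal F\neq\emptyset$.
- **IMITATE.** The input is $\varepsilon>0$ and the law of the believed trajectory $(\nu(S_t),A_t)_{t\ge0}$, specified by some pair $(\pi_0,\nu_0)$ that generates it. Call $\mathbf w$ *consistent* if this law is also generated by an RSO-optimal policy for $\mathbf w$ together with an optimal adversary against that policy. Decide whether some $\hat\pi$ has $J_{\mathbf w}(\hat\pi)>J^*_{\mathbf w}-\varepsilon$ for all consistent $\mathbf w$.

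IMITATE asks whether unlimited demonstrations suffice to be nearly as robust as the expert.

### 3.3 COMPLEXITY RESULTS

The classes $\exists\mathbb R$, $\exists\forall\mathbb R$ and $\exists\forall\exists\mathbb R$ consist of the problems that reduce in polynomial time to deciding sentences over the reals with those quantifier prefixes. They contain NP, $\Sigma_2^p$ and $\Sigma_3^p$, respectively. The complements of the first two are $\forall\mathbb R$ and $\forall\exists\mathbb R$.

**Fact 1** (Schaefer & Štefankovič, 2024, Corollary 1.3 and Section 2.3). *Let $f$ be an integer polynomial of degree at most a suitable absolute constant, and let $a,y,x$ range over $[0,1]^n$. Deciding $\exists x\,f>0$, deciding $\forall y\exists x\,f>0$, and deciding $\exists a\forall y\exists x\,f>0$ are complete for $\exists\mathbb R$, $\forall\exists\mathbb R$ and $\exists\forall\exists\mathbb R$, respectively.*

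The Exponential Time Hypothesis (ETH) states that 3-SAT on $n$ variables requires time $2^{\Omega(n)}$. A 2-CSP is a list of constraints, each involving two variables over a finite alphabet $\Sigma$.

**Fact 2** (Guruswami et al., 2024, Theorem 1.2). *Under ETH there is $\eta>0$ with the following property. Given a satisfiable 2-CSP with $n$ variables and $O(n)$ constraints, one cannot find an assignment satisfying a $1-\eta$ fraction of them in time $\Lambda(n)|\Sigma|^{O(n^{1-\delta})}$, for any $\delta>0$ and any computable $\Lambda$.*

## 4 THE DICHOTOMY AND REWARD RECOVERY ALGORITHMS

### 4.1 The Helly Condition

**Definition 2.** *Join $z,z'\in Z$ by an edge if $B_0(z)\cap B_0(z')\neq\emptyset$. The sensor is $q$-Helly if $\bigcap_{z\in C}B_0(z)\ne\emptyset$ for every set $C$ of at most $q$ vertices in one connected component.*

Call a policy *immune* if its action distribution at each actual state does not depend on the adversary. For a $q$-Helly sensor, every policy $\pi$ can be converted by linear programming into an immune policy $\bar\pi$ with $J_{\mathbf w}(\bar\pi)\ge J_{\mathbf w}(\pi)$ for all $\mathbf w$ (Appendix A.1). Algorithm 1 is built on this conversion.

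---

**Algorithm 1** Reward Recovery for $q$-Helly Sensors

1: **Input**: $\pi_E$ and a number of iterations $T$

2: Set $\mathbf w^{(1)}=(1/k,\dots,1/k)$

3: **for** $t=1,\dots,T$ **do**

4: &emsp;Call the planner on $\mathbf w^{(t)}$ and convert its output to an immune policy $\bar\pi^{(t)}$

5: &emsp;Compute an optimal adversary $\nu^{(t)}$ against $\pi_E$ for $\mathbf w^{(t)}$

6: &emsp;Set $g^{(t)}=\mu_{\bar\pi^{(t)}}-\mu_{\pi_E\circ\nu^{(t)}}$ and $w^{(t+1)}_i\propto w^{(t)}_i\exp\big(-g_i^{(t)}\sqrt{2\ln k/T}\big)$

7: **Output**: the average $\bar{\mathbf w}$ of the $\mathbf w^{(t)}$ and the uniform mixture of the $\bar\pi^{(t)}$

---

**Theorem 1** (The Tractable Case). *If the sensor is $q$-Helly, then $G$ and $\mathcal F$ are convex and REWARD is in $\forall\mathbb R$. For $k\ge 2$ and $T=\lceil2\varepsilon^{-2}\ln k\rceil$, Algorithm 1 satisfies $G(\bar{\mathbf w})\le\min G+\varepsilon$. Its mixture has worst-case value at least $J_{\mathbf w}(\pi_E)-\varepsilon$ for every $\mathbf w\in\Delta_k$.*

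*Proof.* See Appendix A.1. ∎

### 4.2 Feasible Reward Sets without the Helly Condition

One violation of the Helly condition is enough to prescribe the optimality gap almost arbitrarily. We write $[v]_+=\max\{v,0\}$.

**Lemma 1** (Encoding). *Fix $\gamma$, $q$ and a sensor that is not $q$-Helly. For any real polynomials $g_1,\dots,g_m$ in $(x,\mathbf w)$, there are an SA-MDP over the sensor, a deterministic expert and a number $\beta>0$ such that*

$$G(\mathbf w)=\beta\Big[\max_{x\in[0,1]^n}\min_i g_i(x,\mathbf w)\Big]_+\qquad\text{for all }\mathbf w\in\Delta_k.\tag{2}$$

*Moreover, $P_0$ has full support, the features depend only on the label, and one adversary $\nu_E$ is optimal against $\pi_E$ for all $\mathbf w$.*

*For rational $\gamma$ and rational polynomials of bounded degree, the construction takes polynomial time. In that case $1/\beta$ is polynomially bounded in the input size and the sum of the absolute values of the coefficients.*

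*Proof Sketch.* Two states that can be confused force the agent to use the same action probability twice, which allows multiplication. A violation of the Helly condition lets the adversary choose between two continuations, which gives a minimum. Minima then force different copies of a variable to agree. The complete proof is in Appendix A.2. ∎

**Theorem 2** (Universality). *Fix $\gamma$, $q$ and a sensor that is not $q$-Helly. A set $K\subseteq\Delta_k$ is the feasible reward set of some expert in some SA-MDP over the sensor if and only if it is closed and semialgebraic.*

*Proof.* The function $G$ is continuous, and it is semialgebraic by Equation 1 and the Tarski–Seidenberg theorem. This proves necessity.

Conversely, $\mathbb R^k\setminus K$ is open and semialgebraic. It is therefore a finite union of finite intersections of sets $\{p>0\}$ with $p$ a polynomial (Bochnak et al., 1998, Theorem 2.7.2). By distributivity it can be written as $\bigcap_i\bigcup_j\{p_{ij}>0\}$. Apply Lemma 1 to $g_i=\sum_jx_{ij}p_{ij}(\mathbf w)$. Then $G(\mathbf w)>0$ exactly when every $i$ has some $j$ with $p_{ij}(\mathbf w)>0$, that is, when $\mathbf w\notin K$. ∎

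**Remark 1.** *In these instances the believed and actual feature expectations coincide, so the difficulty is unrelated to the error floor in the analysis of SAMM-IRL. It also does not depend on how much is observed. Suppose an RSO-optimal policy for $\mathbf w$ has feature expectation $\mu_{\pi_E\circ\nu_E}$ under an optimal adversary. Then $J^*_{\mathbf w}=J_{\mathbf w}(\pi_E)$, so $\mathbf w\in K$. This one vector therefore leaves the same rewards possible as full knowledge of $(\pi_E,\nu_E)$.*

### 4.3 Planning, Reward Recovery and Imitation

**Theorem 3** (Three Levels). *Fix a rational $\gamma$, a number of actions $q$ and a sensor that is not $q$-Helly. Over this sensor:*

1. *PLAN is $\exists\mathbb R$-complete.*
2. *REWARD is $\exists\forall\mathbb R$-complete. It is $\Sigma_2^p$-hard even to distinguish $\min G=0$ from $\min G\ge\varepsilon$, for an inverse-polynomial $\varepsilon$.*
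3. *IMITATE is $\exists\forall\exists\mathbb R$-complete.*

*Proof.* See Appendix A.3. ∎

An NP oracle can plan to any inverse-polynomial accuracy in any SA-MDP, by searching over rounded policies and evaluating them with Equation 1. Suppose an algorithm with such a planner could find $\mathbf w$ with $G(\mathbf w)\le\varepsilon$ whenever $\mathcal F\ne\emptyset$, in time polynomial in the input size and $1/\varepsilon$. One more planner call would check its answer, so part 2 would give $\Sigma_2^p=\mathrm P^{\mathrm{NP}}$. Together with Theorem 1, this proves the equivalence stated in the introduction.

### 4.4 Approximate Reward Recovery

Reward recovery to fixed accuracy remains possible in every SA-MDP, with a number of planner calls that does not depend on the number of states.

**Theorem 4** (Sparse Rewards Suffice). *For any SA-MDP and any expert, let*

$$m=\left\lceil\frac{2\ln q}{(1-\gamma)\varepsilon^2}\right\rceil.$$

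*Some $\mathbf w'\in\Delta_k$ whose entries are multiples of $1/m$ satisfies $G(\mathbf w')\le\min G+\varepsilon$. Evaluating $G$ at all such vectors finds one with at most $k^m$ planner calls.*

*Proof.* See Appendix A.4. ∎

Without the Helly condition, no algorithm is substantially faster than this enumeration.

**Theorem 5** (Optimality of the Exponent). *Assume ETH, and fix $q$ and a sensor that is not $q$-Helly. There is $\varepsilon_*>0$ with the following property. Let $(\varepsilon_i,\gamma_i)$ be any computable rational sequence with*

$$0<\varepsilon_i\le\varepsilon_*,\qquad\tfrac12\le\gamma_i<1,\qquad\frac1{(1-\gamma_i)\varepsilon_i^2}=\Theta(i).$$

*Consider the task of finding $\mathbf w$ with $G(\mathbf w)\le\varepsilon_i$, given $i$ and an instance of size $N$ over the sensor with discount $\gamma_i$ and $\mathcal F\ne\emptyset$. It cannot be solved in time $\Lambda(i)N^{i^{1-\delta}}$, for any $\delta>0$ and any computable $\Lambda$. This holds even with a unit-cost planner for the given SA-MDP.*

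*Proof.* See Appendix A.5. ∎

The theorem covers a fixed discount with $\varepsilon\to0$, a fixed small accuracy with $\gamma\to1$, and the regimes in between. The reduction is linear in $i$. The loss $\delta$ comes only from Fact 2, which Bafna et al. (2025) have since sharpened.

Policies with memory obey a dichotomy of the same kind, in which the number of actions no longer matters.

**Corollary 1** (Policies with Memory). *Let policies and adversaries depend on their histories. Then Theorem 4 is unchanged. If every connected component of the sensor has a common observation, then $G$ is convex and Algorithm 1 keeps its guarantees. For every other sensor, Theorem 5 holds for all $q\ge2$.*

*Proof.* See Appendix A.6. ∎

## 5 EXAMPLES AND DISCUSSION

If the sets $B_0(z)$ form a partition, the sensor is $q$-Helly for all $q$. This is the case when the attacker has full control of some coordinates and none of the others. The sensor $B_0(1)=\{1,2\}$, $B_0(2)=\{2,3\}$, $B_0(3)=\{3,1\}$ is 2-Helly but not 3-Helly, so a third action moves it across the dichotomy. One-cell shifts on a line of at least four cells, or on the $5\times5$ grid used to test SAMM-IRL, are not $q$-Helly for any $q\ge2$.

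A single decision on that grid already gives a disconnected feasible set. Start uniformly at $(0,0)$, $(0,2)$ or $(0,4)$. Action 1 ends the episode with payoff $-w_2$, $w_2-w_1$ or $w_1$, respectively, and every other action ends it with payoff $0$. Let $a$ and $b$ be the probabilities of action 1 at the observations $(0,3)$ and $(0,1)$. By showing only these two cells, the adversary holds the sum of the three payoffs to

$$\min\{(a-b)w_1,\,(a-b)w_2\}\le\min\{w_1,w_2\}.$$

Playing action 1 exactly on $B_0((0,4))$ attains this bound. An expert that never plays action 1 therefore has $\mathcal F=\{(1,0),(0,1)\}$. The average of its two feasible rewards is the reward that explains it worst.

Our lower bounds concern the worst case over transitions and features. They do not exclude faster algorithms for restricted dynamics, such as nearest-neighbor motion. Our algorithms assume that the model and the expert's policy are known, and we do not study the number of demonstrations needed.

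## 6 CONCLUSION

A Helly condition on the perturbation sets decides whether IRL in SA-MDPs reduces to planning. When it holds, the classical convex theory carries over. When it fails, feasible reward sets are arbitrary closed semialgebraic sets, reward recovery and imitation lie one and two levels above planning, and enumerating sparse rewards is essentially optimal under ETH.

Efficient methods for local perturbations will therefore need assumptions on the dynamics or the features. Identifying natural assumptions of this kind is left for future work.

## REFERENCES

P. Abbeel and A. Y. Ng. Apprenticeship learning via inverse reinforcement learning. *ICML*, 2004.

I. Althöfer. On sparse approximations to randomized strategies and convex combinations. *Linear Algebra Appl.*, 1994.

Anonymous. Robust inverse reinforcement learning under state adversarial perturbations. Manuscript, n.d.

M. Bafna, Karthik C. S., and D. Minzer. Near optimal constant inapproximability under ETH for fundamental problems in parameterized complexity. *STOC*, 2025.

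J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

V. Chonev. Reachability in augmented interval Markov chains. *Reachability Problems*, 2019.

R. S. Datta. Universality of Nash equilibria. *Math. Oper. Res.*, 2003.

K. Engelen, S. Junges, G. A. Pérez, and M. Suilen. Adaptive policy portfolios for robust Markov decision processes. arXiv:2608.17929, 2026.

T. Freihaut et al. Learning equilibria from data: Provably efficient multi-agent imitation learning. arXiv:2505.17610, 2025.

D. Goktas et al. Efficient inverse multiagent learning. *ICLR*, 2024.

V. Guruswami, B. Lin, X. Ren, Y. Sun, and K. Wu. Almost optimal time lower bound for approximating parameterized clique, CSP, and more, under ETH. arXiv:2404.08870, 2024.

S. Han et al. What is the solution for state-adversarial multi-agent reinforcement learning? arXiv:2212.02705, 2022.

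S. Junges, J.-P. Katoen, G. A. Pérez, and T. Winkler. The complexity of reachability in parametric Markov decision processes. *J. Comput. Syst. Sci.*, 2021.

B. G. Kaplowitz et al. Epsilon-Nash equilibria in history-dependent SA-MDPs. arXiv:2609.18829, 2026.

M. Kearns, Y. Mansour, and A. Y. Ng. Approximate planning in large POMDPs via reusable trajectories. *NIPS*, 1999.

V. Kuleshov and O. Schrijvers. Inverse game theory: Learning utilities in succinct games. *WINE*, 2015.

R. Lipton, E. Markakis, and A. Mehta. Playing large games using simple strategies. *EC*, 2003.

J. McMahan, Y. Wu, X. Zhu, and Q. Xie. Optimal attack and defense for reinforcement learning. *AAAI*, 2024.

A. M. Metelli, F. Lazzati, and M. Restelli. Towards theoretical understanding of inverse reinforcement learning. *ICML*, 2023.

A. Y. Ng and S. Russell. Algorithms for inverse reinforcement learning. *ICML*, 2000.

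M. Schaefer and D. Štefankovič. Beyond the existential theory of the reals. *Theory Comput. Syst.*, 2024. arXiv:2210.00571.

U. Syed and R. E. Schapire. A game-theoretic approach to apprenticeship learning. *NIPS*, 2007.

J. Tang, G. Swamy, F. Fang, and Z. S. Wu. Multi-agent imitation learning: Value is easy, regret is hard. arXiv:2406.04219, 2024.

W.-G. Tzeng. A polynomial-time algorithm for the equivalence of probabilistic automata. *SIAM J. Comput.*, 1992.

G. Vigeral and Y. Viossat. Semi-algebraic sets and equilibria of binary games. *Oper. Res. Lett.*, 2016.

N. Vlassis, M. L. Littman, and D. Barber. On the computational complexity of stochastic controller optimization in POMDPs. *ACM Trans. Comput. Theory*, 2012.

H. Zhang et al. Robust deep reinforcement learning against adversarial perturbations on state observations. *NeurIPS*, 2020.

L. Zhao, M. Wang, and Y. Bai. Is inverse reinforcement learning harder than standard reinforcement learning? A theoretical perspective. *ICML*, 2024.

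## A PROOFS

### A.1 PROOF OF THEOREM 1

Fix a policy $\pi$, a label $y$ and a connected component $C$ of the sensor. For $z\in C$, consider the convex hull of $\{\pi(\cdot\mid(o,y)):o\in B_0(z)\}$. These hulls lie in the $(q-1)$-dimensional simplex of action distributions, and any $q$ or fewer of them intersect. By Helly's theorem they have a common point $p$, which a linear program finds.

Let $\bar\pi$ play $p$ at every observation in $\bigcup_{z\in C}B_0(z)\times\{y\}$. These sets are disjoint for different pairs $(C,y)$, so $\bar\pi$ is well defined and immune. It acts as $\pi$ does against some randomized adversary. Hence $J_{\mathbf w}(\bar\pi)=\langle\mathbf w,\mu_{\bar\pi}\rangle\ge J_{\mathbf w}(\pi)$ for all $\mathbf w$. It follows that

$$G(\mathbf w)=\max_{g\in\mathcal G}\langle\mathbf w,g\rangle,\qquad\mathcal G=\{\mu_{\bar\pi}-\mu_{\pi_E\circ\nu}:\bar\pi\text{ immune},\ \nu\text{ an adversary}\}.$$

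Thus $G$ is convex, and so is $\mathcal F=\{G\le0\}$.

The set $\mathcal G$ is compact. By the minimax and Carathéodory theorems, $\mathcal F=\emptyset$ if and only if some convex combination of $k+1$ elements of $\mathcal G$ is positive in every coordinate. This is an existential sentence of polynomial size, so REWARD is in $\forall\mathbb R$.

In Algorithm 1 we have $g^{(t)}\in\mathcal G\subseteq[-1,1]^k$ and $\langle\mathbf w^{(t)},g^{(t)}\rangle=G(\mathbf w^{(t)})$. Exponential weights has regret at most $\sqrt{2T\ln k}$ for losses in $[-1,1]$ (Cesa-Bianchi & Lugosi, 2006, Theorem 2.2, rescaled). With $\bar g$ the average of the $g^{(t)}$, every $\mathbf w\in\Delta_k$ therefore satisfies

$$0\le G(\bar{\mathbf w})\le\frac1T\sum_tG(\mathbf w^{(t)})\le\langle\mathbf w,\bar g\rangle+\varepsilon\le G(\mathbf w)+\varepsilon.$$

This proves the claim about $\bar{\mathbf w}$. It also gives $\langle\mathbf w,\bar g\rangle\ge-\varepsilon$. Since $\langle\mathbf w,\mu_{\pi_E\circ\nu^{(t)}}\rangle\ge J_{\mathbf w}(\pi_E)$ and each $\bar\pi^{(t)}$ is immune, the claim about the mixture follows. ∎

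### A.2 PROOF OF LEMMA 1

#### A.2.1 BUILDING BLOCKS

Fix a sensor that is not $q$-Helly.

**Lemma 2.** *There are an integer $2\le h\le q$, distinct $z_1,\dots,z_r\in Z$ with $r=\max\{h,3\}$, and $o_1,o_2\in Z$ such that*

$$\bigcap_{j\le h}B_0(z_j)=\emptyset,\qquad o_1\in\bigcap_{j\ne1}B_0(z_j),\qquad o_2\in\bigcap_{j\ne2}B_0(z_j).$$

*Proof.* Take a smallest subset of a component with no common observation, and let $h$ be its size. If $h\ge3$, minimality provides $o_1$ and $o_2$. If $h=2$, a shortest path between the two vertices has at least two edges. Call its first three vertices $z_1,z_3,z_2$, in this order. Then $z_1$ and $z_2$ are not adjacent, and the two edges provide $o_2$ and $o_1$. ∎

All constructions use rewards $\langle\mathbf w,\psi(s)\rangle$ with $\psi(s)\in[-6,6]^k$. Constants are linear in $\mathbf w$ on the simplex. Passing to $\phi=(\psi+6)/12$ at the end turns each value $v$ into $1/2+v/12$.

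A *terminal* is a block of absorbing states with a common reward, which by Equation 1 is also their value. The *sink* and the *penalty* are terminals with rewards $0$ and $-6$. States outside terminals have reward $0$, and all unspecified transitions lead to the sink. For a distribution $T$ on states we write $V(T)=\sum_sT(s)V(s)$. We omit the label when the block is clear.

A *choice block* has two successor distributions $T_0$ and $T_1$. At $z_j$, action $a$ is *forbidden* if $a=j$ or $a>h$, and it then leads to the penalty. Action 1 at $z_3$ leads to $T_1$. All remaining actions at $z_1,\dots,z_r$ lead to $T_0$.

The *obedient* policy plays, at observation $o$, the least $a\le h$ with $o\notin B_0(z_a)$. It never plays a forbidden action. By Lemma 2 it plays 1 at $o_1$ and 2 at $o_2$.

**Lemma 3.** *Let $v_0,v_1\in[-2,2]$, and consider any policy with $V(T_0)\le v_0$ and $V(T_1)\le v_1$. Then*

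$$\sum_{j\le r}V(z_j)\le\gamma\big(rv_0+\min\{0,v_1-v_0\}\big).$$

*Equality holds if the policy is obedient, $V(T_0)=v_0$ and $V(T_1)=v_1$. In that case it is optimal for the adversary to show $o_1$ at $z_3$ if $v_1<v_0$, to show $o_2$ there otherwise, and to show anything at the other states.*

*Proof.* Put $d=v_1-v_0\in[-4,4]$, and measure continuation values relative to $v_0$. A forbidden action yields at most $-4$, action 1 at $z_3$ yields at most $d$, and everything else yields at most $0$.

If $d<0$, let the adversary show $o_1$ at every $z_j$ with $j\ne1$, and put $p=\pi(1\mid o_1)$. Each action other than 1 is forbidden at one of these states. The total is at most $pd-4(1-p)\le d$.

If $d\ge0$, let it show $o_2$ at every $z_j$ with $j\neq2$, and put $p=\pi(1\mid o_2)$. Action 1 is forbidden at $z_1$, so the total is at most $pd-4p\le0$.

Against the obedient policy, the adversary chooses between $T_0$ and $T_1$ at $z_3$ and has no influence elsewhere. This gives the remaining claims. ∎

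A *pair block* uses only $z_1$ and $z_3$, which share the observation $o_2$. Replacing a policy on such a block by the constant policy $\pi(\cdot\mid o_2)$ lowers no value, because the adversary could always have shown $o_2$. After this replacement, the block carries one variable $u=1+\pi(1\mid o_2)\in[1,2]$.

Each of its two states is a *gate*. A gate to a state $s$ with factor $\kappa\in(0,1]$ moves to $s$ with probability $\kappa$ under action 1 and $\kappa/2$ under other actions. Its value is $\rho\kappa uV(s)$, where $\rho=\gamma/2$.

#### A.2.2 SUMS OF PENALTIES

**Lemma 4.** *Let $f_1,\dots,f_m$ be polynomials in $x\in[0,1]^n$ whose coefficients are affine in $\mathbf w$. There are an SA-MDP over the sensor, policies $\pi_x$, and state weights $\omega$ that vanish on the penalty and are positive elsewhere, such that $\Phi_{\mathbf w}(\pi)=\sum_s\omega(s)V(s)$ has the following properties.*

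1. *$\Phi_{\mathbf w}(\pi_x)=\sum_j\min\{0,f_j(x,\mathbf w)\}\ge-2\|\omega\|_1$.*
2. *For every $\pi$ there is $x$ such that $\Phi_{\mathbf w}(\pi)\le\Phi_{\mathbf w}(\pi_x)$ for all $\mathbf w$.*
3. *For $x=0$ the policy $\pi_x$ is deterministic. If no $f_j(0,\mathbf w)$ depends on $\mathbf w$, then one adversary is optimal against it for all $\mathbf w$.*

*Proof.* Shift the variables so that they range over $[1,2]$. On $\Delta_k$ the functions $1+w_l$ span all affine functions. So each $f_j$ is a linear combination of terms $(1+w_l)x_{i_1}\cdots x_{i_d}$ with $0\le d\le D$, for some $D\ge1$. Let $C$ be the sum of the absolute values of all coefficients in these combinations. Create terminals with rewards $\pm1$ and $\pm(1+w_l)$.

*Masters.* For each $i$, create a pair block with variable $x_i$. Its gates lead to the terminals $+1$ and $-1$ with factor $\rho^{D-1}$, so their values are $\pm\rho^Dx_i$.

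*Chains.* For each term and each sign $\sigma\in\{\pm1\}$, create $d$ pair blocks with new variables $u_1,\dots,u_d$. We call $u_j$ a copy of $x_{i_j}$ with sign $\sigma$. Let $c_0$ be a state of the terminal $\sigma(1+w_l)$. The first gate $c_j$ of the $j$-th block leads to $c_{j-1}$ with factor 1, so

$$V(c_j)=\sigma\rho^j(1+w_l)u_1\cdots u_j.$$

The second gate leads to the terminal $-\sigma$ with factor $\rho^{D-1}$ and has value $-\sigma\rho^Du_j$. All these values lie in $[-2,2]$.

*Tests.* Let $\lambda\ne0$ be a nonnegative vector on the states above. Create a choice block with $T_0$ the sink and $T_1=\lambda/\|\lambda\|_1$, and give each of $z_1,\dots,z_r$ the weight $\|\lambda\|_1/\gamma$. No transition enters this block. By Lemma 3 it contributes at most $\min\{0,\sum_s\lambda_sV(s)\}$ to $\Phi$, with equality under obedience. We create two kinds of tests.

- For each nonzero $f_j$, the test $\min\{0,\tilde f_j\}$. Here $\tilde f_j$ is obtained by replacing each term with coefficient $b$ by $|b|\rho^{-d}V(c_d)$, using the chain whose sign is that of $b$.
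- For each copy $u$ of $x_i$ with sign $\sigma$, the test $M\min\{0,\sigma(x_i-u)\}$, where $M=D+2^DC$. It uses one gate of the master and the second gate of the copy.

Give weight 1 to every other state outside the penalty. The terminals cancel in pairs, and so do the two gates of each master. Let $\pi_x$ be obedient, set the masters according to $x$, and set each copy equal to its master. In pair blocks it uses only actions 1 and 2, and in terminals it plays action 1.

Now take any policy, make it constant on each pair block, and make it obedient on each choice block. This does not lower $\Phi$, and it leaves

$$\Phi=\sum_{\text{chains}}\sum_{j\ge1}V(c_j)-\rho^D\sum_u\sigma_uu+\sum_j\min\{0,\tilde f_j\}-M\sum_u\big[\sigma_u(u-x_{i(u)})\big]_+,\tag{3}$$

where $u$ runs over the copies, $\sigma_u$ is the sign of $u$, and $x_{i(u)}$ is its master.

Consider Equation 3 as a function of $\sigma_uu$ for one copy. Each $V(c_j)$ that involves $u$ has slope between $\rho^j$ and $\gamma^j$. So the first sum has slope between $\rho^D$ and $D$. The second has slope $-\rho^D$, and the third has slope between $0$ and $2^DC$. Together these three are nondecreasing with slope at most $M$. Hence $\Phi$ is nondecreasing while $\sigma_uu\le\sigma_ux_{i(u)}$ and nonincreasing afterwards.

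Moving the copies to their masters one at a time therefore never lowers $\Phi$. None of these changes depends on $\mathbf w$, which proves property 2.

Under $\pi_x$, chains of opposite signs cancel in the first two sums, the last sum vanishes, and $\tilde f_j=f_j$. Every state of positive weight has value in $[-2,2]$. This proves property 1.

At the original point $x=0$, the policy plays action 2 on every pair block. The adversary matters only in the choice blocks. By Lemma 3, its optimal move there depends only on the sign of the tested quantity, which is $f_j(0,\mathbf w)$ or $0$. This proves property 3. ∎

#### A.2.3 COMPLETING THE PROOF

Let $L>0$ bound both $|g_i|$ and the $\ell_\infty$-Lipschitz constant of $g_i$ in $\mathbf w$, on the unit cube and for all $i$. Introduce variables $c\in[0,1]^k$ and $\alpha,t\in[0,1]$. Apply Lemma 4, in the variables $(x,c,\alpha,t)$, to the polynomials

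$$L(t-1)\qquad\text{and}\qquad\alpha\big(g_i(x,c)\pm L(c_l-w_l)\big)-Lt\quad(i\le m,\ l\le k).$$

A sum $\sum_j\min\{0,b_j\}$ is at most $\min_jb_j$. Applying this to the second family gives

$$L+\Phi_{\mathbf w}(\pi_{x,c,\alpha,t})\le\alpha\Big(\min_ig_i(x,c)-L\|c-\mathbf w\|_\infty\Big)\le\Big[\min_ig_i(x,\mathbf w)\Big]_+.$$

If the right side is positive, equality holds at $c=\mathbf w$, $\alpha=1$ and $t=\min_ig_i(x,\mathbf w)/L$. Otherwise it holds at $\alpha=t=0$.

Let $\pi_E$ set all variables to zero. The polynomials then take the values $-L$ and $0$, so $\Phi_{\mathbf w}(\pi_E)=-L$, and property 3 provides $\nu_E$. Give the penalty states weight 1, which changes $\Phi$ by a constant, and set $P_0=\omega/\|\omega\|_1$. Property 2 now yields Equation 2 with $\beta=1/(12\|\omega\|_1)$.

Rewards are constant on blocks, so the features depend only on the label. For bounded degree there are polynomially many blocks. The numbers $L$, $C$, $M$ and all weights are polynomially bounded in the input size and the sum of the absolute values of the coefficients. ∎

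### A.3 PROOF OF THEOREM 3

#### A.3.1 MEMBERSHIP

Equation 1 is a quantifier-free formula of polynomial size with a unique solution, so value functions may be introduced under either quantifier. PLAN has the form $\exists\pi$, and REWARD has the form $\exists\mathbf w\,\forall\pi$.

IMITATE says that there is $\hat\pi$ such that, for all $(\mathbf w,\pi,\nu)$, at least one of the following holds:

- $\nu$ is not optimal against $\pi$;
- some policy is better than $\pi$;
- some finite believed trajectory has different probabilities under $(\pi,\nu)$ and $(\pi_0,\nu_0)$;
- $J_{\mathbf w}(\hat\pi)>J_{\mathbf w}(\pi)-\varepsilon$.

Two hidden Markov models with $|\mathcal S|$ states that have different laws already differ on a word of length at most $2|\mathcal S|$ (Tzeng, 1992). Words and adversaries can be encoded by 0/1 variables. The sentence therefore has polynomial size and prefix $\exists\forall\exists$.

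#### A.3.2 HARDNESS OF PLAN AND REWARD

For PLAN, apply Lemma 1 with $k=1$ and $g_1=f(x)$, and take the threshold $J_{\mathbf w}(\pi_E)$. The answer is yes exactly when $\exists x\,f>0$.

For REWARD, take $f(y,x)$, let $k=n+1$, and substitute $y=n(w_1,\dots,w_n)$. The range of $y$ contains $[0,1]^n$. Let $M$ bound all $|\partial f/\partial y_i|$ on $[0,n]^n\times[0,1]^n$. Apply Lemma 1 to

$$g_1=f(y,x)+M\sum_ix'_i(y_i-1),$$

with new variables $x'_i$. The maximum of $g_1$ over $x'$ is at least $f(y',x)$, where $y'_i=\min\{y_i,1\}$, and equality holds when $y\in[0,1]^n$. Hence

$$\min G=\beta\Big[\min_{y\in[0,1]^n}\max_{x\in[0,1]^n}f(y,x)\Big]_+.\tag{4}$$

So $\mathcal F\ne\emptyset$ exactly when $\forall y\exists x\,f>0$ is false. By Fact 1, REWARD is $\exists\forall\mathbb R$-hard.

For the gap version, take a 3-CNF formula in $(y,x)$ with $m$ clauses. It is $\Sigma_2^p$-complete to decide whether some Boolean $y$ makes the formula unsatisfiable in $x$. Let $U$ be the multilinear extension of the number of violated clauses, and put

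$$f=1-U+2m\sum_iy_i(1-y_i).$$

Rounding $y$ to a nearest Boolean point does not increase $f$, because $U$ is $m$-Lipschitz in each coordinate. For Boolean $y$, the maximum over $x$ is attained at a Boolean point. It equals 1 if the formula is satisfiable and is at most 0 otherwise. Equation 4 thus gives $\min G=0$ in yes instances and $\min G=\beta$ in no instances, and $1/\beta$ is polynomially bounded.

#### A.3.3 HARDNESS OF IMITATE

Take $f(a,y,x)$, let $k=2n+2$, and write $(a,y,e)=3n(w_1,\dots,w_{2n+1})$. Define

$$K=\{\mathbf w:\ a,y\in[0,1]^n,\ \ e=\|a\|_2^2,\ \ f(a,y,x)\le0\text{ for all }x\in[0,1]^n\}.$$

Every triple $(a,y,\|a\|_2^2)$ with $a,y\in[0,1]^n$ comes from some $\mathbf w\in\Delta_k$. Therefore $\exists a\forall y\exists x\,f>0$ holds exactly when some $\hat a\in[0,1]^n$ is not the $a$-part of any point of $K$.

The SA-MDP has two parts with no block in common, and it starts in each with probability $1/2$. Both players optimize the parts separately.

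*Part I* is the instance of Lemma 1 for the polynomial

$$x_0f(a,y,x)+\sum_ix'_i(a_i-1)+\sum_ix''_i(y_i-1)+(2x'''-1)(e-\|a\|_2^2).$$

Its summands are maximized independently, and each has a nonnegative maximum. All these maxima vanish exactly on $K$. So the expert $\pi_E$ of this part has feasible set $K$.

*Part II* contains the instance of Lemma 4, with weights $\omega$, for the single polynomial

$$f_1(\hat a,\mathbf w)=\|\hat a\|_2^2-2\langle\hat a,a\rangle+e-\tfrac14.$$

On $K$ this equals $\|\hat a-a\|_2^2-1/4$. The part starts uniformly on $z_1,\dots,z_r$ in a new choice block, with $T_0$ the sink and $T_1=\omega/\|\omega\|_1$. By Lemmas 3 and 4, each policy determines some $\hat a$ such that its value on Part II is at most

$$\tfrac12+\beta'\min\{0,f_1(\hat a,\mathbf w)\}\quad\text{for all }\mathbf w,\qquad\beta'=\frac{\gamma}{12r\|\omega\|_1}.$$

Equality holds for the policy that is obedient in the new block and then follows $\pi_{\hat a}$.

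Let $(\pi_0,\nu_0)$ equal $(\pi_E,\nu_E)$ on Part I. In the new block, let $\pi_0$ be obedient and let $\nu_0$ show $o_2$ at $z_3$. The branch $T_1$ is then never taken.

We claim that the consistent rewards are exactly those in $K$. If $\mathbf w\in K$, choose $\hat a$ at distance at least $1/2$ from $a$, and let $\pi_0$ follow $\pi_{\hat a}$ on the unvisited blocks. This leaves the believed law unchanged, the resulting policy is optimal, and $\nu_0$ is optimal against it. Conversely, the believed law determines the feature expectation on Part I. So Remark 1, applied to that part, shows that every consistent $\mathbf w$ lies in $K$.

For $\mathbf w\in K$, every policy $\hat\pi$ satisfies

$$J^*_{\mathbf w}-J_{\mathbf w}(\hat\pi)\ge\frac{\beta'}2\Big[\tfrac14-\|\hat a-a\|_2^2\Big]_+,$$

where $\hat a$ depends only on $\hat\pi$. For each $\hat a$, one policy attains equality on all of $K$. With $\varepsilon=\beta'/8$, the right side is below $\varepsilon$ exactly when $\hat a\ne a$. The answer to IMITATE is therefore yes exactly when $\exists a\forall y\exists x\,f>0$. ∎

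### A.4 PROOF OF THEOREM 4

Let $\mathbf w$ minimize $G$, and let $\mathbf w'$ be the empirical distribution of $m$ independent draws from $\mathbf w$.

Generate the randomness $\zeta$ of the environment in advance: an initial state, and an independent successor for every time, state and action. Given $\zeta$, the state $S_t$ is determined by the previous actions. It therefore lies in a set $\mathcal S_t(\zeta)$ of at most $q^t$ states that does not depend on $\pi$ or $\nu$. Thus

$$\sup_{\pi,\nu}|\langle\mathbf w'-\mathbf w,\mu_{\pi\circ\nu}\rangle|\le(1-\gamma)\sum_t\gamma^t\,\mathbb E_\zeta\max_{s\in\mathcal S_t(\zeta)}|\langle\mathbf w'-\mathbf w,\phi(s)\rangle|.$$

For each $s$, the variable $\langle\mathbf w',\phi(s)\rangle$ is an average of $m$ independent variables in $[0,1]$ with mean $\langle\mathbf w,\phi(s)\rangle$. By Hoeffding's lemma and the sub-Gaussian maximal inequality, the maximum has expectation at most

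$$\sqrt{\frac{\ln(2q^t)}{2m}}\le\sqrt{\frac{(t+1)\ln q}{2m}}.$$

Since $(1-\gamma)\sum_t\gamma^t(t+1)=1/(1-\gamma)$, Jensen's inequality bounds the expected supremum by $\sqrt{\ln q/(2m(1-\gamma))}\le\varepsilon/2$. For some outcome $\mathbf w'$, both $J^*$ and $J(\pi_E)$ therefore change by at most $\varepsilon/2$. There are at most $k^m$ outcomes. ∎

### A.5 PROOF OF THEOREM 5

#### A.5.1 AN INEQUALITY FOR RANDOM SIGNS

Let $\ell$ be odd, let $s_1,s_2,\dots$ be independent uniform signs, and put $W_j=s_1+\dots+s_j$. Define

$$\theta=\Pr(W_{\ell-1}=0)\ge\frac1{\sqrt{2\ell}},\qquad\|y\|_*=\mathbb E\Big|\sum_{e\le\ell}s_ey_e\Big|.$$

**Lemma 5.** *For all $y\in\mathbb R^\ell$ and $\tau\in[-1,1]^\ell$,*

$$\|\mathbf 1\|_*=\theta\ell,\qquad\|y\|_*\ge\theta\|y\|_1,\qquad\|\tau\|_*\le\theta\ell-\frac\theta2\sum_e(1-|\tau_e|).$$

*Proof.* By symmetry, $\mathbb E|W_\ell|=\ell\,\mathbb E[s_\ell\operatorname{sign}W_\ell]=\theta\ell$. The norm $\|\cdot\|_*$ is invariant under sign changes and permutations. It is therefore monotone in each $|y_e|$, and averaging over permutations gives the second claim.

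By convexity and sign invariance, it suffices to check the third claim on 0/1 vectors. For a vector with $j$ ones,

$$\mathbb E|W_\ell|-\mathbb E|W_j|=\sum_{i=j}^{\ell-1}\Pr(W_i=0).$$

At least half of these indices are even, and each even index contributes at least $\theta$. ∎

#### A.5.2 THE CONSTRUCTION

Take a satisfiable 2-CSP as in Fact 2. Let $H=\lceil1/(1-\gamma_i)\rceil$, and let $\ell$ be the largest odd integer with $\ell\le(\varepsilon_*/\varepsilon_i)^2$. Then $m=H\ell=\Theta(i)$. Choose $i=\Theta(n)$ so that $m$ is at least the number of constraints.

Repeat the constraints cyclically until there are exactly $m$. An assignment that violates at most an $\eta/2$ fraction of the new list violates at most an $\eta$ fraction of the old one. Split the list into batches $E_1,\dots,E_H$ of size $\ell$.

There is one feature for each constraint $e$ and each pair $\alpha\in\Sigma^2$ that satisfies it. We use the following quantities, all linear in $\mathbf w$.

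- $p_e(\alpha)=m\,w_{e,\alpha}$, with total mass $u_e=\sum_\alpha p_e(\alpha)$.
- $p_{e,v}\in\mathbb R^\Sigma$ is the marginal of $p_e$ at a variable $v$ of $e$.
- $\bar p_v$ is the average of $p_{e,v}$ over the constraints containing $v$.
- $d_e\in\mathbb R^{\{1,2\}\times\Sigma}$ consists of the vectors $p_{e,v}-\bar p_v$ for the two variables of $e$.

Let $\xi$ assign pairwise independent uniform signs to the elements of $\Sigma^2$ and $\{1,2\}\times\Sigma$. A random row of a Hadamard matrix does this with $O(|\Sigma|^2)$ outcomes. Put $a_e=\langle\xi,d_e\rangle$ and $t_e=\langle\xi,p_e\rangle$. Since $\sum_eu_e=m$, each of the vectors $u-\mathbf 1$, $a$ and $t$ has $\ell_1$-norm at most $4m$.

For each $y\in\{u-\mathbf 1,a,t\}$, each $\xi$ and each $s\in\{\pm1\}^m$, build a binary tree of depth $H$. The leaf reached by $c\in\{0,1\}^H$ is a terminal with reward

$$\frac1{4m}\sum_{j\le H}c_jD_j\in[-1,1],\qquad D_j=\sum_{e\in E_j}s_ey_e.$$

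For $y=u-\mathbf 1$ and $y=a$, each inner node is a block entered at a single state. Action 1 leads to child 1, and the other actions lead to child 0. For $y=t$, each inner node is a choice block, entered uniformly on $z_1,\dots,z_r$, whose successors $T_0$ and $T_1$ enter its two children.

By backward induction and Lemma 3, the optimal values of the two kinds of tree are

$$\frac{\gamma^H}{4m}\sum_j\max\{0,D_j\}\qquad\text{and}\qquad\frac{\gamma^H}{4mr}\sum_j\min\{0,D_j\}.\tag{5}$$

The process starts at a single state of a new block. Action 1 selects $u-\mathbf 1$, $a$ or $t$ with probabilities proportional to $2$, $1$ and $r$, draws $\xi$ and $s$ uniformly, and enters the corresponding tree. The other actions lead to a terminal with reward $-\lambda\theta m$, where $\lambda=\gamma^H/(8m(r+3))$. The expert always plays action 2.

Write $\mathcal N(y)=\mathbb E_\xi\sum_j\|y_{E_j}\|_*$. Each $D_j$ is symmetric about zero, so averaging Equation 5 gives

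$$G(\mathbf w)=\frac{\gamma\lambda}{12}[\Psi(\mathbf w)]_+,\qquad\Psi=2\mathcal N(u-\mathbf 1)+\mathcal N(a)-\mathcal N(t)+\theta m.\tag{6}$$

The backward induction also computes an RSO-optimal policy in polynomial time for any $\mathbf w$. Planner calls can thus be simulated with polynomial overhead.

#### A.5.3 ANALYSIS

Given a satisfying assignment, let each $p_e$ be the indicator of the pair it selects. Then $u=\mathbf 1$, $a=0$ and $|t_e|=1$ for all $e$. Hence $\Psi=0$ and $\mathcal F\neq\emptyset$.

Now let $\mathbf w$ be arbitrary. Write $p_e=u_e\hat p_e$ with $\hat p_e$ a probability vector, and put $\tau_e=\langle\xi,\hat p_e\rangle\in[-1,1]$. Since $t_e=\tau_e+(u_e-1)\tau_e$, the triangle inequality and monotonicity give $\mathcal N(t)\le\mathcal N(\tau)+\mathcal N(u-\mathbf 1)$.

By pairwise independence, each entry of $d_e$ is the expectation of $a_e$ times one of the signs. Hence $\mathbb E|a_e|\ge\|d_e\|_\infty$. Pairwise independence also gives

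$$\mathbb E(1-|\tau_e|)\ge\tfrac12(1-\mathbb E\tau_e^2)=\tfrac12(1-\|\hat p_e\|_2^2)\ge\tfrac12(1-\|\hat p_e\|_\infty).$$

Combining these bounds with Lemma 5,

$$\Psi\ge\theta\sum_e\Big(|u_e-1|+\|d_e\|_\infty+\tfrac14(1-\|\hat p_e\|_\infty)\Big).\tag{7}$$

Assign to each variable $v$ a label that maximizes $\bar p_v$. Suppose the summand for $e$ in Equation 7 is below $1/40$. Then some satisfying pair $\alpha$ has $\hat p_e(\alpha)>0.9$. At either variable $v$ of $e$, the marginal $p_{e,v}$ gives more than $0.87$ to the label in $\alpha$ and less than $0.11$ to every other label. Since $\|d_e\|_\infty<1/40$, that label is the unique maximizer of $\bar p_v$. So the assignment satisfies $e$.

If the assignment violates a fraction $\chi$ of the constraints, then $\Psi\ge\theta m\chi/40$. We have $\gamma^{H+1}\ge1/16$ because $\gamma\ge1/2$. Equation 6 therefore gives $G(\mathbf w)\ge c_0\chi/\sqrt\ell$, where $c_0>0$ depends only on $r$.

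Choose a positive rational $\varepsilon_*\le c_0\eta/2$. Since $\varepsilon_i\le\varepsilon_*/\sqrt\ell$, any $\mathbf w$ with $G(\mathbf w)\le\varepsilon_i$ yields $\chi\le\eta/2$.

The instance has size $\Lambda'(n)|\Sigma|^{O(1)}$ for a computable $\Lambda'$. An algorithm as in the theorem would thus solve the task of Fact 2 in time $\Lambda''(n)|\Sigma|^{O(n^{1-\delta})}$ for a computable $\Lambda''$, contradicting ETH. ∎

### A.6 PROOF OF COROLLARY 1

The proof of Theorem 4 does not use stationarity.

Suppose each component has a common observation. Let $\bar\pi$ replace every observation by the common observation of its component and then run $\pi$. This policy is immune, and it acts as $\pi$ does against one fixed adversary. The convexity and regret arguments of Appendix A.1 apply unchanged.

Otherwise the sensor is not $h$-Helly for some least $h\ge 2$. Build the instance of Appendix A.5 with $h$ actions. Replace each decision by $h$ consecutive steps during which the sensor coordinate stays fixed and the label records the actions played. A fixed surjection from $\{1,\dots,q\}^h$ onto $\{1,\dots,h\}$ turns the recorded word into the decision.

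An agent that remembers the first observation of these steps can play obediently. Conversely, the adversary can repeat the observation used in the proof of Lemma 3 throughout these steps. Each choice block is entered uniformly and independently of the past, so that proof bounds the value conditionally on every history.

Equations 5 and 6 therefore hold with $\gamma^h$ in place of $\gamma$, including in the definition of $\lambda$. This changes only the constant $c_0$. ∎
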